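# Ratio Consistency of Empirical Halfspace Depth: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singha, Kratz and Vadlamani (2025) show that the ratio of empirical to population halfspace depth tends to one, uniformly on growing balls, under a capacity condition and an iterated logarithm condition. Their argument rests on the ratio limit theorem of Alexander (1987). We give a short self-contained proof of both the almost sure and the in-probability assertions. It symmetrises a single product, and otherwise needs only Doob's maximal inequality and the classical count of subsets cut out by halfspaces. The capacity has to be taken non-increasing, as is customary. This convention is missing from the printed statement, and we show by an example that the statement is false without it.

## 1 Introduction

The halfspace depth of Tukey (1975) measures how central a point is for a multivariate distribution. Its sample version is uniformly consistent (Donoho and Gasko, 1992), but this says little in the tails, where both depths are close to zero. There, the informative quantity is their ratio. It was studied for regularly varying distributions by Einmahl, Li and Liu (2015) and He and Einmahl (2017). The main result of Singha, Kratz and Vadlamani (2025), their Theorem 3.1, treats arbitrary distributions and gives almost sure convergence. We refer to that paper as SKV.

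The proof in SKV is a brief reduction to Theorem 5.1 of Alexander (1987), so its difficulty lies in Alexander's exponential inequalities for weighted empirical processes. Giné and Koltchinskii (2006) give another route to such ratio theorems. It combines Talagrand's concentration inequality, entropy bounds for expected suprema, and a further lemma of Alexander for almost sure statements. Elementary relative deviation inequalities also exist (Anthony and Shawe-Taylor, 1993; Portier, 2026). However, they concern a fixed sample size and involve the worst-case shatter coefficient. Applied as stated, they reach only depths much larger than $(\log n)/n$, whereas for bounded capacity the theorem allows any depth much larger than $(\log\log n)/n$.

We reach the full range by working with the product
$$\prod_{i=1}^m\big(1+\lambda(\mathbf 1_H(X_i)-P(H))\big).$$
Each factor is affine in $P(H)$, so a ghost sample can replace $P(H)$ at no cost. After random swaps, the product has mean exactly one, for either sign of $\lambda$. Its logarithm is $m$ times a sample mean, so Doob's inequality controls all later sample sizes at once. We need no chaining, covering numbers, concentration inequality, binomial tail estimate or blocking of sample sizes.

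The ingredients have precedents.

- Ghost samples and swaps are due to Vapnik and Chervonenkis (1971). Exponential moments over swaps appear in Catoni (2004).
- The closest argument we know is that of Portier (2026). He symmetrises a normalised exponential, using a convexity lemma and a sub-Gaussian bound. He treats separately the sets missed by the sample, and for those he already uses a weight of mean one under swaps.
- The product is the wealth process of testing by betting (Waudby-Smith and Ramdas, 2024).
- Counting only the observations in a rare region is as in Lhaut, Sabourin and Segers (2022), and slicing by probability is as in Giné and Koltchinskii (2006).
- For reverse submartingales in this setting, see Pollard (1981) and Manole and Ramdas (2023).

Our contribution is the short proof assembled from these ideas, together with the counterexample.

*Notation.* Throughout, $X_1,X_2,\dots$ are i.i.d. with Borel law $P$ on $\mathbb R^d$. We write $P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$ and $P_nf=\int f\,dP_n$. The class of closed halfspaces $\{y:\langle u,y\rangle\ge b\}$, $u\neq0$, is $\mathcal H$. Those with rational $u$ and $b$ form the countable class $\mathcal H_0$.

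*Structure of the paper.* Section 2 defines depth and capacity. Section 3 states the theorem and the two estimates behind it. The proofs are in Section 4, and Section 5 concludes. Appendix A recalls the counting bound. Appendix B contains the counterexample, which plays no part in the proof.

## 2 Halfspace depth and capacity

**Definition 2.1 (Halfspace depth; Tukey, 1975).** For a probability measure $Q$ and $x\in\mathbb R^d$,
$$HD(x,Q)=\inf\{Q(H):H\in\mathcal H,\ x\in H\}.$$

**Definition 2.2 (Capacity; Alexander, 1987).** For $s>0$, let $E_s$ be the union of all $H\in\mathcal H$ with $P(H)\le\frac12$ and $P(H)(1-P(H))\le s$. Set
$$g_c(s)=\max\{P(E_s)/s,\ 1\},$$
where $P(E_s)$ may be read as an outer probability.

This is the function defined in Appendix B of SKV. The complements admitted there do not enlarge $E_s$, because an open halfspace is a union of closed ones.

We call $1,\frac12,\frac14,\dots$ the *levels*. For a level $s$, put
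$$\mathcal C_s=\{H\in\mathcal H_0:\ s/2<P(H)\le s\}.$$
Then
$$P\Big(\bigcup_{H\in\mathcal C_s}H\Big)\le s\,g_c(s).\tag{1}$$
Indeed, this is trivial for $s=1$, and for $s\le\frac12$ the union lies in $E_s$.

The function $g_c$ need not be monotone. As Zhivotovskiy and Hanneke (2016, Definition 2 and footnote 1) point out, the original results on capacity were proved under a monotonicity assumption, and one dispenses with it by putting a supremum into the definition. To cover both conventions, **we let $g$ be any non-increasing function with $g\ge g_c$.** One may always take $g(s)=\sup_{r\ge s}g_c(r)$, which is $g_c$ itself when $g_c$ is non-increasing.

## 3 Empirical halfspace depth

The following is Theorem 3.1 of SKV, with the convention on the capacity made explicit.

**Theorem 3.1.** *Let $P$ be any Borel probability measure on $\mathbb R^d$, and let $(\gamma_n)$ and $(t_n)$ be positive deterministic sequences. Consider the conditions*

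- *(C1a) $\ n^{-1}\log g(\gamma_n)=o(\gamma_n)$;*
- *(C1b) $\ n^{-1}\log\log n=o(\gamma_n)$;*
- *(C2) $\ t_n\to\infty$, and there is $\varepsilon>0$ such that, for all large $n$, $HD(t_nx,P)>\gamma_n$ whenever $\|x\|\le\varepsilon$.*

*Under (C1a) and (C2),*
$$\sup_{\|x\|\le\varepsilon}\left|\frac{HD(t_nx,P_n)}{HD(t_nx,P)}-1\right|\longrightarrow0\tag{2}$$
*in probability. If (C1b) holds as well, the convergence is almost sure.*

**Remark 3.2.**

- We assume no continuity of $P$ and no monotonicity of $(\gamma_n)$ or $(t_n)$. The proof gives uniformity over the whole region $\{z:HD(z,P)>\gamma_n\}$.
- Condition (C1a) is used only to obtain
$$n\gamma_n\to\infty\qquad\text{and}\qquad\sup_{s>\gamma_n}\frac{\log g_c(s)}{ns}\to0,\tag{3}$$
so it may be replaced by (3).
- Suppose that $g_c(2s)\le Cg_c(s)$ for some $C\ge1$ and all $s$. Since $s\,g_c(s)$ is non-decreasing, $g_c(s)\le(2C)^{s/\gamma}g_c(\gamma)$ for $s>\gamma$. Hence, when $n\gamma_n\to\infty$, (3) already follows from (C1a) with $g_c$ in place of $g$. This covers both capacities considered in SKV: the bounded one in the regularly varying case, and the one of order $(\log(1/s))^{(d-1)/2}$ in the Gaussian case.

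For general $P$, the single value $g_c(\gamma_n)$ is not enough.

**Proposition 3.3.** *There are a law $P$ on $\mathbb R^2$ and sequences satisfying (C1b), (C2) and $g_c(\gamma_n)=1$ for all large $n$, such that (2) fails even in probability.*

Theorem 3.1 rests on the following bound.

**Lemma 3.4.** *Let $\mathcal C\subset\mathcal H$ be non-empty and countable, with union $U$. For $m\ge1$ and $|\lambda|\le1$,*
$$\mathbb E\sup_{H\in\mathcal C}\prod_{i=1}^m\big(1+\lambda(\mathbf 1_H(X_i)-P(H))\big)\le\big(1+2mP(U)\big)^{d+1}.$$

It yields a deviation inequality that is uniform in the sample size.

**Proposition 3.5.** *Fix $0<\lambda\le\frac14$. For a level $s$ and $m\ge1$, let $A(s,m)$ be the event that*
$$|P_n(H)-P(H)|>4\lambda P(H)\quad\text{for some }n\ge m\text{ and some }H\in\mathcal C_s.$$
*Then*
$$\Pr\big(A(s,m)\big)\le2\big(1+2ms\,g_c(s)\big)^{d+1}e^{-\lambda^2ms/2}.$$

## 4 Proofs

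### 4.1 Proof of Lemma 3.4

Let $X_1',\dots,X_m'$ be an independent copy of $X_1,\dots,X_m$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of both samples. Put $v_i(H)=\mathbf 1_H(X_i)-\mathbf 1_H(X_i')$.

The product in the lemma is the conditional expectation of $\prod_i(1+\lambda v_i(H))$ given $X_1,\dots,X_m$. Its expected supremum is therefore at most
$$\mathbb E\sup_{H\in\mathcal C}\prod_{i=1}^m\big(1+\lambda v_i(H)\big)=\mathbb E\sup_{H\in\mathcal C}\prod_{i=1}^m\big(1+\lambda\sigma_iv_i(H)\big)\le\mathbb E\,T,$$
where $T$ is the number of distinct vectors $(v_i(H))_{i\le m}$, $H\in\mathcal C$. The equality holds because swapping $X_i$ with $X_i'$ preserves the joint law and changes the sign of $v_i$. For the inequality, fix both samples and bound the supremum by the sum over the $T$ vectors. Each term is non-negative and has mean one over the signs.

Let $K$ be the number of the $2m$ observations that fall in $U$. The others lie in no member of $\mathcal C$. Halfspaces cut out at most $\sum_{k=0}^{d+1}\binom Kk$ subsets of $K$ points (see Appendix A), so this sum bounds $T$. As $K$ is binomial,
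$$\mathbb E\,T\le\sum_{k=0}^{d+1}\binom{2m}{k}P(U)^k\le\big(1+2mP(U)\big)^{d+1}.\qquad\Box$$

### 4.2 Proof of Proposition 3.5

We may assume that $\mathcal C_s$ is non-empty. Set
$$f_H^\pm=\log\big(1\pm\lambda(\mathbf 1_H-P(H))\big),\qquad Y_n^\pm=\sup_{H\in\mathcal C_s}\exp\big(m\,P_nf_H^\pm\big)\quad(n\ge m).$$

Suppose that $\Delta=|P_n(H)-P(H)|>4\lambda P(H)$ for some $H\in\mathcal C_s$, and choose the sign of $P_n(H)-P(H)$. We have $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and
$$P_n\big[(\mathbf 1_H-P(H))^2\big]\le P_n(H)+P(H)\le\Delta+2P(H).$$
Hence
$$P_nf_H^\pm\ge\lambda(1-\lambda)\Delta-2\lambda^2P(H)\ge\lambda^2P(H)>\lambda^2s/2.$$
So on $A(s,m)$, one of $Y_n^+,Y_n^-$ exceeds $e^{\lambda^2ms/2}$ for some $n\ge m$.

Let $\mathcal G_n$ be the $\sigma$-field generated by the symmetric functions of $X_1,\dots,X_n$ together with $X_{n+1},X_{n+2},\dots$. These $\sigma$-fields decrease, and by symmetry $\mathbb E[P_nf\mid\mathcal G_{n+1}]=P_{n+1}f$ for bounded measurable $f$. Jensen's inequality then gives $\mathbb E[Y_n^\pm\mid\mathcal G_{n+1}]\ge Y_{n+1}^\pm$. Thus $Y_L^\pm,Y_{L-1}^\pm,\dots,Y_m^\pm$ is a non-negative submartingale for every $L\ge m$. Applying Doob's maximal inequality and letting $L\to\infty$, we get
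$$\Pr\Big(\sup_{n\ge m}Y_n^\pm>e^{\lambda^2ms/2}\Big)\le e^{-\lambda^2ms/2}\,\mathbb E\,Y_m^\pm.$$

Finally, $Y_m^\pm$ is the supremum in Lemma 3.4, with parameter $\pm\lambda$. By (1), its mean is at most $(1+2ms\,g_c(s))^{d+1}$. Adding the bounds for the two signs completes the proof. $\Box$

### 4.3 Proof of Theorem 3.1

*Step 1: reduction to halfspaces.* This step is essentially the reduction made in SKV. With $\sup\emptyset=0$, define the random variable
$$R_n=\sup\Big\{\Big|\frac{P_n(H)}{P(H)}-1\Big|:\ H\in\mathcal H_0,\ P(H)>\gamma_n\Big\}.$$
Replacing $\mathcal H_0$ by $\mathcal H$ does not change $R_n$. Indeed, given $(u,b)$, take rational $(u_k,b_k)$ with $\|u_k-u\|\le k^{-2}$ and $1/k\le b-b_k\le2/k$. The indicators of the corresponding halfspaces converge pointwise, so their $P$- and $P_n$-probabilities converge.

If $HD(z,P)>\gamma_n$, every halfspace $H\ni z$ therefore satisfies
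$$(1-R_n)_+P(H)\le P_n(H)\le(1+R_n)P(H).$$
Taking infima gives $|HD(z,P_n)/HD(z,P)-1|\le R_n$. By (C2), it suffices to prove that $R_n\to0$.

*Step 2: one level.* We first check that $n\gamma_n\to\infty$. By (C2), every halfspace has positive probability. Choose one with probability $p\le\frac12$ and put $s_0=p(1-p)$, so that $g(s_0)\ge1/(1-p)>1$. For each $n$, either $n\gamma_n>ns_0$ or $\log g(\gamma_n)\ge\log g(s_0)>0$. Hence (C1a) forces $n\gamma_n\to\infty$. Since $g_c(s)\le g(\gamma_n)$ for $s>\gamma_n$, the rest of (3) follows from (C1a) too.

Fix $\lambda\in(0,\frac14]$ and put $c=\lambda^2/4$. By (3),
$$\log\big(1+2ns\,g_c(s)\big)\le\log(1+2ns)+\log g_c(s)=o(ns)$$
uniformly in $s>\gamma_n$. Proposition 3.5 thus provides $n_0$ such that
$$\Pr\big(A(s,n)\big)\le e^{-cns}\qquad\text{for all }n\ge n_0\text{ and all levels }s>\gamma_n.\tag{4}$$

*Step 3: summing over levels.* If $R_n>4\lambda$, then $A(s,n)$ occurs for some level $s>\gamma_n$. The $k$-th smallest such level exceeds $k\gamma_n$. So, by (4),
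$$\Pr(R_n>4\lambda)\le\sum_{k\ge1}e^{-ckn\gamma_n}\longrightarrow0.$$
This proves convergence in probability.

Now assume (C1b) as well. Take $N\ge\max(n_0,3)$ so large that $n\gamma_n\ge1$ and $cn\gamma_n\ge2\log\log n$ for all $n\ge N$. For $j\ge0$, let $m_j$ be the first $n\ge N$ with $\gamma_n<2^{-j}$, discarding $j$ if there is none. The events $A(s,n)$ decrease in $n$, so (4) gives
$$\Pr\Big(\sup_{n\ge N}R_n>4\lambda\Big)\le\sum_j\Pr\big(A(2^{-j},m_j)\big)\le\sum_j\exp(-c\,m_j2^{-j}).\tag{5}$$
From $m_j2^{-j}>m_j\gamma_{m_j}$ we get both $m_j>2^j$ and $c\,m_j2^{-j}\ge2\log\log m_j$. For $j\ge1$, the $j$-th term of the last sum is therefore at most $(\log m_j)^{-2}\le(j\log2)^{-2}$. This bound is summable and does not depend on $N$.

Each term is also at most $\exp(-cN2^{-j})$, which tends to $0$ as $N\to\infty$. By dominated convergence, the right side of (5) tends to $0$. Since $\lambda$ can be taken arbitrarily small, $R_n\to0$ almost surely. $\Box$

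## 5 Conclusion

Ratio consistency of halfspace depth follows from one symmetrised product, Doob's inequality and a sum over dyadic levels. Each condition has a visible role. Condition (C1a) absorbs the number of subsets cut out at one level. Condition (C1b) makes the levels summable when each is controlled from the first time it is needed. Condition (C2) places the ball in the region where the estimate applies.

## Appendix A: The counting bound

We recall Schläfli's classical argument that halfspaces cut out at most $\sum_{k=0}^{d+1}\binom Kk$ subsets of $y_1,\dots,y_K\in\mathbb R^d$.

Lowering $b$ slightly keeps the subset and leaves no $y_i$ on the boundary. The subset is then determined by the open cell containing $(u,b)$ in the arrangement of the hyperplanes $\{(u,b):\langle u,y_i\rangle=b\}$ in $\mathbb R^{d+1}$.

Let $r(K,D)$ be the largest number of cells formed by at most $K$ hyperplanes in $\mathbb R^D$. A new hyperplane adds one cell for each piece into which the earlier ones cut it. So $r(K,D)\le r(K-1,D)+r(K-1,D-1)$, with $r(0,D)=r(K,0)=1$. Pascal's rule gives $r(K,D)\le\sum_{k=0}^D\binom Kk$.

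## Appendix B: Proof of Proposition 3.3

The example makes $P(E_s)$ jump just above $s=\gamma_n$. It adapts the concentric circles that Bárány et al. (2019) use to produce such jumps in the study of random polytopes.

For $k\ge1$, let $N_k=2^{4^k}$, and let $Q_k$ be a regular $N_k$-gon centred at the origin with inradius $2^k$. Its vertices have norm less than $2^{k+1}$. Give each vertex of $Q_k$ mass $N_k^{-2}$, and put the remaining mass, which exceeds $7/8$, at the origin. The vertices of the polygons beyond $Q_k$ have total mass
$$w_k=\sum_{l>k}N_l^{-1}\le2N_k^{-4}.$$
Put $n_k=k^2N_k^2$ and $\varepsilon=1$. For $n_k\le n<n_{k+1}$, set
$$\gamma_n=\tfrac14N_k^{-2},\qquad t_n=2^k.$$

*The conditions hold.* Let $n_k\le n<n_{k+1}$.

- A halfplane meeting the closed disc of radius $2^k$ contains a vertex of $Q_k$, so its mass exceeds $\gamma_n$. This gives (C2).
- We have $n\gamma_n\ge k^2/4$ and $\log\log n\le\log\log n_{k+1}=O(k)$. This gives (C1b).
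- A halfplane in the union defining $E_{\gamma_n}$ has mass at most $2\gamma_n<N_k^{-2}$. Its only atoms are thus vertices of polygons beyond $Q_k$. Hence $P(E_{\gamma_n})\le w_k\le\gamma_n$, and $g_c(\gamma_n)=1$.

*The conclusion fails.* Take $n=n_k$, and choose $N_k/2$ pairwise disjoint edges of $Q_k$. Let $Z$ count those with neither endpoint in the sample. A given edge is counted with probability
$$q=(1-2N_k^{-2})^{n_k}\ge e^{-4k^2},$$
so $\mathbb EZ=qN_k/2\to\infty$. Two given edges are both counted with probability $(1-4N_k^{-2})^{n_k}\le q^2$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr(Z=0)\to0$. Moreover, the probability that some observation lies outside $Q_k$ is at most $n_kw_k\to0$.

Therefore, with probability tending to one, some edge of $Q_k$ bounds a closed outer halfplane containing no observation. The midpoint $z$ of that edge has $\|z\|=t_{n_k}$ and $HD(z,P_{n_k})=0$, while $HD(z,P)>0$. On this event the supremum in (2) is at least $1$. $\Box$
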